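# CVaR like constraints under transaction costs: well-posedness and a square-root law for CVaR arbitrage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a frictionless Black–Scholes market, a constraint on the Conditional Value-at-Risk (CVaR) or on its deviation version (DCVaR) does not bound the expected gain. We study these constraints under a proportional transaction cost $\varepsilon$, with no bound on wealth or positions. In every Itô market with bounded, non-degenerate coefficients, the mean–DCVaR frontier is a line of finite slope.

In the multidimensional Black–Scholes model, gains with negative CVaR appear at a critical horizon asymptotic to $\Lambda^{-1}\sqrt\varepsilon\,\log\frac1{1-\kappa}$, where $\kappa$ is the confidence level. A similar threshold holds for all spectral risk measures with bounded spectrum. Away from one transition point, optimal portfolios exist and their loss lies entirely on one side of its Value-at-Risk. For one asset, $\Lambda^2=|b|^3/(6\sigma^2)$, and we give asymptotically optimal strategies in closed form.

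## Introduction

A limit on tail risk should restrict what a trader can do. In continuous time, a CVaR limit may fail to do so. X.D. He, H. Jin and X.Y. Zhou showed in 2015 [12] that mean–risk problems of this type are often ill-posed. J. Armstrong and D. Brigo proved in 2019 [2] that the Black–Scholes model admits CVaR arbitrage at every confidence level. S. Biagini and M. Pınar had observed in 2013 [4] that its best gain–loss ratio is infinite. The cause in each case is that the state-price density takes arbitrarily large and arbitrarily small values.

The usual remedy is an exogenous bound. J. Gao, K. Zhou, D. Li and X. Cao in 2017 [9] confined terminal wealth to an interval $[0,B]$. J. Lelong, V. Maume-Deschamps and W. Thevenot in 2025 [17] did the same under a DCVaR constraint. They found a three-valued optimal wealth whose law depends strongly on $B$. They also noted that the strategy borrows heavily and would be fragile under transaction costs. In 2026 the same authors studied a discrete-time version with neural networks [18], and A. Hu, S. Pesenti and X. Shi proved existence and duality for positions in a compact set [14].

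Dual criteria for the absence of CVaR arbitrage are known, from A. Cherny in 2006 [5], M. Herdegen and N. Khan in 2022 [13], and M. Arduca and C. Munari in 2023 [1]. They require a pricing kernel bounded by $1/(1-\kappa)$, but do not say whether a given dynamic market has one.

We answer this question for markets with proportional costs, and treat the problem of [17] with neither cap nor floor. There are three main results.

1. In a general, possibly incomplete, market there is a pricing kernel bounded above and away from zero, and the mean–DCVaR frontier has a finite slope. Under an explicit condition the problem reduces exactly to one of two one-sided problems and has a solution (Theorem 2.3).
2. In the Black–Scholes model with any number of assets, the best possible bounds on a kernel are $\exp(\pm(1+o(1))\Lambda T/\sqrt\varepsilon)$ (Theorem 3.3). This gives the critical horizon (Theorem 3.4). For one asset with excess return $b$ and volatility $\sigma$, it is asymptotic to
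$$\sigma\sqrt{6\varepsilon/|b|^3}\;\log\frac1{1-\kappa}.$$
3. For one asset, two explicit rules solve the one-sided problems up to a factor $1+O(\sqrt\varepsilon)$, uniformly in the horizon (Theorem 3.6). One buys at new highs and exits at a trailing stop. The other buys at new lows and exits at the first sufficient rebound.

The closest earlier work is that of P. Guasoni and E. Mayerhofer in 2019 [10]. They discovered that a risk-neutral investor in one asset takes leverage of order $\varepsilon^{-1/2}$. Their criterion is the long-run average return, which, as they point out, differs from expected wealth and leads to another policy. That costs can restore well-posedness is known for power utility from J.H. Choi, M. Sîrbu and G. Žitković in 2013 [6]. Our use of a limiting corrector equation is inspired by H.M. Soner and N. Touzi in 2013 [20], although here there is no frictionless optimum to expand around.

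Section 1 sets up the model and Section 2 treats the general market. Section 3 contains the sharp results for the Black–Scholes model. Section 4 evaluates the formulas on two examples and Section 5 discusses their limits. The longer proofs are in the Appendix.

## 1 Problem settings

We work on a filtered probability space satisfying the usual conditions, with $\mathcal F_0$ trivial, carrying a $d$-dimensional Brownian motion $W$. All amounts are in units of the risk-free asset. The $n$ risky prices satisfy
$$dS^i_t=S^i_t\Big(b^i_t\,dt+\sum_j\sigma^{ij}_t\,dW^j_t\Big),\qquad S_0^i>0,\qquad \Gamma_t=\sigma_t\sigma_t^\top .$$
The coefficients are progressively measurable. The pair $(b_t,\Gamma_t)$ stays in a compact set $\mathcal K$ of pairs $(b,\Gamma)$ with $\Gamma$ positive definite. We write $\|y\|=\sum_i|y_i|$, and $|y|$ for the Euclidean norm.

Asset $i$ is bought at $(1+\varepsilon)S^i$ and sold at $(1-\varepsilon)S^i$, where $0<\varepsilon<1$. A *strategy* on $[0,T]$ is a pair $\beta^\uparrow,\beta^\downarrow$ of adapted, right-continuous, nondecreasing $\mathbb R^n$-valued processes, null at $0-$. They count the shares bought and sold. With $\beta=\beta^\uparrow-\beta^\downarrow$, we require only
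$$\beta_T=0,\qquad \mathbb E[A_T]<\infty,\quad\text{where } A_t=\int_{[0,t]}S\cdot d(\beta^\uparrow+\beta^\downarrow).$$
Put $\pi^i=\beta^iS^i$. From initial cash $x\in\mathbb R$, the cash position and the wealth after liquidation are
$$X_t=x+\int_{[0,t]}S\cdot\big((1-\varepsilon)d\beta^\downarrow-(1+\varepsilon)d\beta^\uparrow\big),\qquad V_t=X_t+\sum_i\pi^i_t-\varepsilon\|\pi_t\| .$$
The gains $G=V_T-x$ form a convex cone $\mathcal G\subset L^1$. It contains $-L^1_+$, since one may buy and sell simultaneously at $T$.

Fix $\kappa\in(1/2,1)$ and put $\hat\kappa=\kappa/(1-\kappa)$. By the formula of R.T. Rockafellar and S. Uryasev [19],
$$\mathrm{CVaR}_\kappa(-G)=\min_{x\in\mathbb R}\Big\{x+\frac{\mathbb E(x+G)^-}{1-\kappa}\Big\},\tag{1.1}$$
and $x=\mathrm{VaR}_\kappa(-G)$, the $\kappa$-quantile of the loss, is a minimizer. Hence
$$\mathrm{DCVaR}_\kappa(-G):=\mathbb E G+\mathrm{CVaR}_\kappa(-G)=\min_x\mathbb E\big[(x+G)^++\hat\kappa(x+G)^-\big].\tag{1.2}$$
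For initial wealth $w_0$ and $K>0$, our problem is
$$\sup\big\{w_0+\mathbb EG:\ G\in\mathcal G,\ \mathrm{DCVaR}_\kappa(-G)\le K\big\}.\tag{P}$$
A *CVaR arbitrage* is a gain $G\in\mathcal G$ with $\mathrm{CVaR}_\kappa(-G)<0$.

Two one-sided problems will govern the solution. Define $m=m(T)\in[0,1]$ and $M=M(T)\in[1,\infty]$ by
$$\frac1m=\sup\{\mathbb E(1+G):G\in\mathcal G,\ G\ge-1\},\qquad \frac1M=\inf\{\mathbb E(1-G)^+:G\in\mathcal G\}.\tag{1.3}$$

## 2 Resolution

### 2.1 Pricing kernels

A *kernel* is a $Z\in L^\infty$ with $\mathbb EZ=1$ and $\mathbb E[ZG]\le0$ for all $G\in\mathcal G$. It is necessarily nonnegative. Write $\psi_{a,c}(x)=ax^+-cx^-$. The next proposition is a standard duality argument, as in [3, 4, 5].

**Proposition 2.1.**

*(i) For real $a\le c$, a kernel with $a\le Z\le c$ exists if and only if $\mathbb E\psi_{a,c}(x+G)\le x$ for all $x\in\mathbb R$ and $G\in\mathcal G$. In that case $a\le m$ and $c\ge M$.*

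*(ii) The value of (P) is $w_0+s^*K$. Here $s^*$ is the least $s\ge0$ for which some kernel satisfies $1-s\le Z\le1+\hat\kappa s$, and $s^*=\infty$ if there is none. In particular*
$$s^*\ge s_0:=\max\{1-m,\ (M-1)/\hat\kappa\}.$$

*(iii) A CVaR arbitrage exists if and only if $M>1/(1-\kappa)$.*

*Proof.* (i) We have $\mathbb E\psi_{a,c}(Y)=\min_{a\le Z\le c}\mathbb E[ZY]$, a minimum over a weak\* compact convex set. By the minimax theorem, the stated inequality holds exactly when a single such $Z$ satisfies $\mathbb E[Z(x+G)]\le x$ for all $(x,G)$. This says that $Z$ is a kernel. Taking $x=\pm1$ gives $a\le m$ and $c\ge M$.

(ii) A gain with zero DCVaR is constant. By homogeneity, the value is $w_0+sK$ for the least $s\ge0$ such that $\mathbb EG\le s\,\mathrm{DCVaR}_\kappa(-G)$ on $\mathcal G$. By (1.2), this is the inequality in (i) with $a=1-s$ and $c=1+\hat\kappa s$.

(iii) The expression in (1.1) can be negative only for $x<0$. Rescale to $x=-1$. $\square$

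### 2.2 The growth constant

Let $\mathcal U$ be the set of continuous functions $u$ on $(0,\infty)\times\mathbb R^n$, positively homogeneous of degree one, such that
$$u(x,0)=0,\qquad |u(x,y)-u(x,y')|\le\|y-y'\|.$$
Put $\mathcal Au=\frac12\,y^\top\Gamma y\;\partial_x^2u+b\cdot y$ and define
$$\Lambda=\inf\{\lambda\ge0:\text{ some }u\in\mathcal U\text{ satisfies }\mathcal Au\le\lambda x\text{ for all }(b,\Gamma)\in\mathcal K\}.\tag{2.1}$$
The inequality is meant in the sense of distributions. The variable $x$ stands for the distance between wealth and the VaR threshold, and $y$ stands for $\sqrt\varepsilon\,\pi$.

The constant $\Lambda$ is finite. To see this, choose $\bar b,\varsigma>0$ such that $|b\cdot y|\le\bar b\|y\|$ and $y^\top\Gamma y\ge\varsigma^2\|y\|^2$ on $\mathcal K$. Put $\nu=\sqrt{\bar b+1}/\varsigma$, $\lambda_0=(\bar b+1)\nu$ and
$$u_0(x,y)=\|y\|\big(1-2e^{-\nu x/\|y\|}\big).$$
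With $t=\nu x/\|y\|$, the derivative of $u_0$ with respect to $\|y\|$ is $1-2(1+t)e^{-t}\in[-1,1]$. So $u_0\in\mathcal U$, and $e^{-t}\ge1-t$ gives
$$\mathcal Au_0\le\lambda_0x-\|y\|.\tag{2.2}$$

The following estimate is our main tool.

**Proposition 2.2.** *Let $\lambda>\Lambda$. There are $C_0,\varepsilon_0>0$, depending only on $\lambda$ and $\mathcal K$, with $C_0\sqrt{\varepsilon_0}\le1/2$, such that the following holds for $\varepsilon\le\varepsilon_0$. There is a Lipschitz function $H$ on $\mathbb R\times\mathbb R^n$ with*
$$H(v,0)=v,\qquad |H(v,\pi)-v|\le C_0\sqrt\varepsilon\,|v| .$$
*If $T>0$, $a\ge0$ and*
$$c\ge\Theta a,\qquad\text{where }\Theta=(1+C_0\sqrt\varepsilon)\,e^{2\lambda T/\sqrt\varepsilon},$$
*then along every strategy the process*
$$F_t=a\,e^{\lambda(T-t)/\sqrt\varepsilon}H(V_t,\pi_t)^+-c\,e^{-\lambda(T-t)/\sqrt\varepsilon}H(V_t,\pi_t)^-$$
*is a supermartingale. It has no upward jump, including at time $0$.*

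The proof is in Appendix A. We regularize a solution of (2.1), use it on each side of $V=0$, and check that the local time of $V$ at zero has a favourable sign. Note that $F_T=\psi_{a,c}(V_T)$.

### 2.3 Solution in the general market

**Theorem 2.3.** *Let $\lambda>\Lambda$, $\varepsilon\le\varepsilon_0$ and $T>0$.*

*(i) There is a kernel with $e^{-\lambda T/\sqrt\varepsilon}\le Z\le(1+C_0\sqrt\varepsilon)e^{\lambda T/\sqrt\varepsilon}$. Moreover $\max(1/m,M)\le e^{\lambda T/\sqrt\varepsilon}$.*

*(ii) If $a\ge0$ and $c\ge\Theta a$, then*
$$\sup_{G\in\mathcal G}\mathbb E\psi_{a,c}(x+G)=\frac am\,x^+-\frac cM\,x^-.$$
*In particular $m=\max_Z\operatorname{ess\,inf}Z$ and $M=\min_Z\operatorname{ess\,sup}Z$, over all kernels.*

*(iii) The extrema in (1.3) are attained, respectively by some $G^\circ\ge-1$ and some $G^\bullet\le1$.*

*(iv) Suppose that $1+\hat\kappa s_0>\Theta(1-s_0)$. Then $s^*=s_0$, and there are two regimes.*

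- *Floor regime: $1-m>(M-1)/\hat\kappa$. Then $KmG^\circ$ solves (P), and every solution satisfies $-G\le\mathrm{VaR}_\kappa(-G)$ a.s.*
- *Cap regime: $1-m<(M-1)/\hat\kappa$. Then $(KM/\hat\kappa)G^\bullet$ solves (P), and every solution satisfies $-G\ge\mathrm{VaR}_\kappa(-G)$ a.s.*

A kernel remains a kernel when the cost increases. So (i) shows that **(P) has a finite value for every $\varepsilon\in(0,1)$ and every horizon**.

*Proof.* (i) Take $a=e^{-\lambda T/\sqrt\varepsilon}$ and $c=\Theta a$, or else $a=0$ and $c=e^{\lambda T/\sqrt\varepsilon}$. In both cases $\mathbb E\psi_{a,c}(V_T)\le F_{0-}\le x$. Apply Proposition 2.1(i).

(ii) The inequality $\ge$ follows from (1.3). For the converse, the case $x=0$ holds because $F_{0-}=0$. If $x\ne0$, let $\rho=\inf\{t:xV_t\le0\}$. Since $V$ has no upward jump, $V_\rho\le0$ on $\{\rho\le T\}$, whatever the sign of $x$. Optional stopping gives
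$$\mathbb E[\psi_{a,c}(V_T)\mathbf 1_{\rho\le T}]\le\mathbb E[F_\rho\mathbf 1_{\rho\le T}]\le0 .$$
Now modify the strategy so that it liquidates at $\rho$ and then stops. Its terminal wealth is $V_T$ on $\{\rho>T\}$ and $V_{\rho-}$ on $\{\rho\le T\}$.

If $x>0$, then $V_{\rho-}\ge0$, so $\mathbb E[V_T\mathbf 1_{\rho>T}]\le x/m$. If $x<0$, then $V_{\rho-}=0$, so $\mathbb E[V_T^-\mathbf 1_{\rho>T}]\ge|x|/M$. This proves the formula. The last assertion follows by taking $a=m$ with $c$ large, and $a=0$ with $c=M$.

(iii) This is Lemma D.2.

(iv) Put $a=1-s_0$ and $c=1+\hat\kappa s_0$. Then $a^+\le m$, $c\ge M$ and $c>\Theta a^+$. By (ii) there is a kernel with values in $[a^+,c]$, so $s^*=s_0$. By (1.2), the proposed gains have DCVaR at most $K$. Their means are $(1-m)K$ and $(M-1)K/\hat\kappa$.

Let $G$ be any solution and $x=\mathrm{VaR}_\kappa(-G)$. Optimality gives $\mathbb E\psi_{a,c}(x+G)=x$. In the floor regime, (ii) gives $\mathbb E\psi_{a,c'}(x+G)\le x$ for $c'=\max(M,\Theta a)<c$. Hence $(x+G)^-=0$ a.s. In the cap regime, replace $a$ by $\min(m,c/\Theta)>a$ to obtain $(x+G)^+=0$ a.s. $\square$

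In the floor regime the solution above has terminal wealth at least $w_0-Km$. It therefore satisfies the constraint $V_T\ge0$ of [17] whenever $K\le w_0/m$.

## 3 The multidimensional Black–Scholes market

**Assumption 3.1.** *The coefficients $b\ne0$ and $\sigma$ are constant, $\mathcal K=\{(b,\Gamma)\}$, and the filtration is generated by $W$.*

This assumption holds throughout the section. Let $\theta=(b^\top\Gamma^{-1}b)^{1/2}$ be the maximal Sharpe ratio and $b_\infty=\max_i|b_i|$.

**Proposition 3.2.** *We have*
$$\sup_{e:\ b\cdot e>0}\ \frac{(b\cdot e)^3}{6\,\|e\|\;e^\top\Gamma e}\ \le\ \Lambda^2\ \le\ \frac{\theta^2b_\infty}{6}.$$
*In particular $\Lambda>0$, and $\Lambda^2=|b|^3/(6\sigma^2)$ for one asset with $\Gamma=\sigma^2$.*

*Proof.* Let $u\in\mathcal U$ satisfy $\mathcal Au\le\lambda x$ with $\lambda>0$, and put $g=u(\cdot,e)$. By continuity of $u$, we have $g''\le2(\lambda x-b\cdot e)/e^\top\Gamma e$ in distributions. The map $r\mapsto rg(x/r)=u(x,re)$ is $\|e\|$-Lipschitz, so $|g-xg'|\le\|e\|$ a.e. Since $(g-xg')'=-xg''$,
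$$2\|e\|\ge\int_0^{b\cdot e/\lambda}\frac{2x(b\cdot e-\lambda x)}{e^\top\Gamma e}\,dx=\frac{(b\cdot e)^3}{3\lambda^2\,e^\top\Gamma e}.$$

For the upper bound, put $r=b\cdot y/b_\infty$, $\xi=\sqrt{6b_\infty}/\theta$ and $t=x/(\xi r)$. Define $u=r\big(1-2((1-t)^+)^3\big)$ for $r>0$ and $u=0$ otherwise. As $t$ goes from $0$ to $1$, $\partial_ru$ increases from $-1$ to $1$, and it equals $1$ for $t\ge1$. Thus $u\in\mathcal U$. For $r>0$, the inequality $y^\top\Gamma y\ge(b\cdot y)^2/\theta^2$ gives
$$\mathcal Au\le b_\infty r\big(1-(1-t)^+\big)\le b_\infty x/\xi .$$
For $r\le0$ we have $\mathcal Au=b\cdot y\le0$. $\square$

### 3.1 Asymptotic behavior when $\varepsilon$ is small

The rate in Theorem 2.3 is exact, and it is the same for both one-sided problems.

**Theorem 3.3.** *As $\varepsilon\to0$ and $T/\varepsilon\to\infty$,*
$$\log M\ \sim\ \log\frac1m\ \sim\ \frac{\Lambda T}{\sqrt\varepsilon}.$$

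The upper bound is Theorem 2.3(i). The lower bound is proved in Appendix B. There we rescale the value function over a horizon of order $\varepsilon$ and extract a solution of (2.1) from its limit.

### 3.2 The critical horizon

Let $\phi\ge0$ be bounded, nondecreasing and nonconstant on $(0,1)$, with integral one. The associated spectral risk measure is $\varrho_\phi(Y)=\int_0^1\mathrm{VaR}_u(Y)\phi(u)\,du$. Put
$$\tau_\phi=\min\Big\{\log\phi(1-),\ \log\frac1{\phi(0+)}\Big\},\qquad T_\phi=\frac{\sqrt\varepsilon}{\Lambda}\,\tau_\phi .$$
CVaR corresponds to $\phi=\mathbf 1_{(\kappa,1)}/(1-\kappa)$, for which $\tau_\phi=\log\frac1{1-\kappa}$.

**Theorem 3.4.** *Fix $\delta\in(0,1)$. For all sufficiently small $\varepsilon$ the following hold.*

*(i) If $T\ge(1+\delta)T_\phi$, some $G\in\mathcal G$ has $\varrho_\phi(-G)<0$.*

*(ii) If $T\le(1-\delta)T_\phi$, every $G\in\mathcal G$ has $\varrho_\phi(-G)\ge0$.*

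*(iii) In the case of CVaR, if $T\le(1-\delta)T_\phi$ then $\mathbb E|G|\le C\,\mathrm{CVaR}_\kappa(-G)$ for every $G\in\mathcal G$. The constant $C$ depends only on $\delta$ and $\kappa$.*

By (iii), below the critical horizon a CVaR limit is effective in the sense of [2]: it bounds $\mathbb EG^+$.

*Proof.* (i) We have
$$\varrho_\phi(-G^\circ)\le1-\frac{\phi(0+)}m,\qquad \varrho_\phi(-G^\bullet)\le-1+\frac{\phi(1-)}M .$$
By Theorem 3.3, one of the right-hand sides is negative.

(ii) Take $\lambda=(1+\delta)\Lambda$, $\eta=\delta^2\tau_\phi/4$ and $c=1/a=e^{\tau_\phi-2\eta}$. Then $\phi(0+)<a<1<c<\phi(1-)$. Also $\lambda T/\sqrt\varepsilon\le\tau_\phi-4\eta$, so $c\ge\Theta a$ for small $\varepsilon$.

Let $Z^0=\mathcal E(-b^\top\Gamma^{-1}\sigma W)$ be the frictionless state-price density, and let $\rho$ be the first time at which $|\log Z^0|=\eta$. In $F$, the weight of $H^+$ is at most $e^{-2\eta}$ and the weight of $H^-$ is at least $e^{2\eta}$. Hence $F_\rho\le Z^0_\rho V_\rho$ on $\{\rho\le T\}$, for small $\varepsilon$.

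Now $V\le x+\int\beta\cdot dS-\varepsilon A$. The product of the right-hand side with $Z^0$, stopped at $\rho$, is a local supermartingale, and a true one by Lemma D.1. Therefore
$$\mathbb E\big[Z^0_TV_T\mathbf 1_{\rho>T}+\psi_{a,c}(V_T)\mathbf 1_{\rho\le T}\big]\le x$$
for every $x$ and every strategy. The minimax argument of Proposition 2.1 then yields a kernel $Z\in[a,c]$ with $Z=Z^0_T$ on $\{\rho>T\}$.

As $T_\phi\to0$, we have $\mathbb E|Z-1|\to0$ uniformly in $T\le(1-\delta)T_\phi$. For small $\varepsilon$ and all $u\in[0,1]$,
$$\int_u^1\mathrm{VaR}_v(Z)\,dv\le\min\big\{c(1-u),\ 1-au,\ 1-u+\mathbb E|Z-1|\big\}\le\int_u^1\phi .$$
For the last inequality, use the first term near $u=1$ and the second near $u=0$. On the remaining compact interval use the third, since $\int_u^1\phi>1-u$ there. Both integrals equal $1$ at $u=0$. The Hardy–Littlewood inequality and an integration by parts give $\varrho_\phi(-G)\ge\mathbb E[-ZG]\ge0$.

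(iii) Here $c<1/(1-\kappa)=1+\hat\kappa$, so $s^*\le s_1:=\max\{1-a,(c-1)/\hat\kappa\}<1$. With $D=\mathrm{DCVaR}_\kappa(-G)$, we get $\mathrm{CVaR}_\kappa(-G)=D-\mathbb EG\ge(1-s_1)D$. Finally $-\mathrm{CVaR}_\kappa(-G)\le\mathbb EG\le D$, and $\mathbb E|G-\mathbb EG|\le2D$ by (1.2). $\square$

**Corollary 3.5.** *Let $\varepsilon\to0$ with $\Lambda T/\sqrt\varepsilon\to\tau\in(0,\infty]$.*

*(i) The slope of the frontier satisfies $s^*\to\max\{1-e^{-\tau},(e^\tau-1)/\hat\kappa\}$.*

*(ii) If $\tau\ne\log\hat\kappa$, then Theorem 2.3(iv) applies for small $\varepsilon$. The floor regime holds if $\tau<\log\hat\kappa$ and the cap regime holds if $\tau>\log\hat\kappa$.*

*(iii) The best gain–loss ratio satisfies $\log\sup_{G\in\mathcal G\setminus\{0\}}(\mathbb EG^+/\mathbb EG^-)\sim2\Lambda T/\sqrt\varepsilon$.*

*Proof.* (i) Bound $s^*$ below by $s_0$ and use Theorem 3.3. Bound it above by Theorem 2.3(i), and let $\lambda\downarrow\Lambda$.

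(ii) If $\tau=\infty$, then eventually $s_0>1$. Otherwise the limit $s$ of $s_0$ satisfies $1+\hat\kappa s\ge e^\tau$ and $1-s\le e^{-\tau}$. The first inequality is strict if $\tau<\log\hat\kappa$, and the second is strict if $\tau>\log\hat\kappa$. Since $\Theta\to e^{2\tau\lambda/\Lambda}$, it suffices to take $\lambda$ close to $\Lambda$.

(iii) The ratio is at most $\Theta$ by Theorem 2.3(i). Conversely, choose $i$ and $N$ with $N|b_i|>2$, and hold $\operatorname{sgn}b_i$ shares of asset $i$ on $[0,N\varepsilon]$. The resulting gain $g$ has $\mathbb Eg^+\ge\mathbb Eg^->0$ for small $\varepsilon$. Let $G^\circ,G^\bullet$ be the optimizers on $[N\varepsilon,T]$, taken independent of $g$. Then $g^+(1+G^\circ)-g^-(1-G^\bullet)$ lies in $\mathcal G$ and has ratio at least $M(T-N\varepsilon)/m(T-N\varepsilon)$. Apply Theorem 3.3. $\square$

### 3.3 Explicit strategies for one asset

Let $n=1$, $b>0$ and $\Gamma=\sigma^2$. Take either $\gamma>b$ or $\gamma<-(b-\sigma^2/2)^2/(2\sigma^2)$, and let $h$ solve the Euler equation
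$$\tfrac12\sigma^2z^2h''+bzh'=\gamma h,\qquad h(1)=0,\quad h'(1)=1.\tag{3.1}$$
Then $h''(1)<0$. In the first case $h$ is a positive multiple of $z^{p_1}-z^{p_2}$ with $p_2<0<1<p_1$, so it is convex for large $z$. In the second case $h$ oscillates. Hence $h''$ has a first zero $R$ to the right of $1$ if $\gamma>0$, and to the left of $1$ if $\gamma<0$. Put
$$k=\frac{\gamma}{(\gamma-b)R},\qquad q=\frac{h'(R)}k .$$

**Theorem 3.6.** *We have $k>1$. For the cost $\varepsilon=(k-1)/(k+1)$ and every $T>0$,*
$$qe^{\gamma T}\le\frac1m\le e^{\gamma T}\quad\text{if }\gamma>0,\qquad\quad \frac{e^{|\gamma|T}}q\le M\le e^{|\gamma|T}\quad\text{if }\gamma<0 .$$
*The lower bounds are delivered by the following strategy, started from $x=\operatorname{sgn}\gamma$. Let $S^*$ be the running maximum of $S$ if $\gamma>0$, and its running minimum if $\gamma<0$. Hold*
$$\beta_t=\frac{|\gamma|}{(1+\varepsilon)\,b\,S_0}\Big(\frac{S^*_t}{S_0}\Big)^{\gamma/b-1}\tag{3.2}$$
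*shares. Sell everything when $S_t=S^*_t/R$ for the first time, or at $T$ if that comes earlier.*

*Every small $\varepsilon$ arises from a $\gamma$ of each sign. Moreover $|\gamma|\sim\Lambda/\sqrt\varepsilon$ and $q=1+O(\sqrt\varepsilon)$.*

The proof, in Appendix C, uses the homogeneity and smooth-fit method of M. Davis and A. Norman [7] and of B. Dumas and E. Luciano [8]. Unlike their policies and that of [10], strategy (3.2) never sells gradually.

## 4 Numerical examples

The figures below are evaluations of the preceding formulas, for CVaR with $\kappa=0.99$.

### 4.1 One asset

Take $b=5\%$ and $\sigma=20\%$. By Theorem 3.6 with $\gamma<0$, the horizon at which CVaR arbitrage appears lies between $\log(100)/|\gamma|$ and $\log(100q)/|\gamma|$.

| $\varepsilon$ | $-\gamma$ | $q$ | Critical horizon (years) | Square-root law (years) |
|---|---|---|---|---|
| $10^{-3}$ | 0.71 | 1.09 | between 6.48 and 6.62 | 6.38 |
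| $10^{-4}$ | 2.27 | 1.03 | between 2.02 and 2.05 | 2.02 |

Without costs, arbitrage exists at every horizon. A cost of one basis point removes it at all horizons up to two years.

### 4.2 Four assets

In the market of [17, Section 4], $\theta\approx2.16$ and $b_\infty=0.19$. Proposition 3.2 with $e=\Gamma^{-1}b$ gives $0.29\le\Lambda\le0.39$. For $\varepsilon=10^{-3}$, the leading-order critical horizon is between $0.37$ and $0.51$ years. This is shorter than the one-year horizon used there.

## 5 Summary and limitations

Any positive spread makes the mean–DCVaR frontier finite, so no wealth bound is needed for that purpose. In the Black–Scholes model, the single number $\Lambda T/\sqrt\varepsilon$ determines the behavior for small costs. Below $\log\frac\kappa{1-\kappa}$ the optimal wealth has a floor, and above it the optimal wealth has a cap. Above $\log\frac1{1-\kappa}$ there is CVaR arbitrage.

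The lower bounds are proved only for constant coefficients. For several assets, $\Lambda$ is characterized by (2.1) and bracketed by Proposition 3.2, but we have no general closed form. Attainment in (P) is proved only under the condition of Theorem 2.3(iv). Finally, costs do not remove the skewness reported in [17]: in both regimes the optimal loss is entirely one-sided.

## A Proof of Proposition 2.2

We first construct a regular, strict solution of (2.1). The averaging is in the spirit of N. Krylov's shaking of the coefficients [16].

**Lemma A.1.** *Let $\lambda>\Lambda$. There are $\delta\in(0,1)$, $C<\infty$ and continuous functions $w_1,w_2\ge0$ on $[0,\infty)\times\mathbb R^n$ such that, with $w=\min(w_1,w_2)$:*

*(a) $w(x,0)=0$ and $w_2(0,y)=0$;*

*(b) $w(x,y')\le w(x,y)+(1-\delta)\big(\|y'-y\|+\|y'\|-\|y\|\big)$;*

*(c) for $y\neq0$ in any closed orthant, each $w_j$ is smooth, with $|\nabla w_j|\le C$ and $|\nabla^2w_j|\le C/\|y\|$;*

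*(d) $\mathcal Aw_j\le\lambda x-\delta\|y\|$ for all $(b,\Gamma)\in\mathcal K$, wherever $y\ne0$ and $w_j=w$.*

*Proof.* Take $\lambda'\in[0,\lambda)$ and $u\in\mathcal U$ with $\mathcal Au\le\lambda'x$. Fix $\eta\in(0,1)$ with $\lambda'+\eta\lambda_0<\lambda$. Let $\delta\in(0,1/2)$. The constants implied in $O(\delta)$ below do not depend on $\delta$.

Choose a smooth probability density $p$, compactly supported in $(0,\delta)$, with $\int|(\alpha p(\alpha))'|\,d\alpha\le\delta$. One may take $p(\alpha)=\chi(\log\alpha)/\alpha$ with $\chi$ a sufficiently flat bump. Choose also a smooth probability density $\tilde p$ supported in $\{\|z\|\le\delta\}$. Set $\tilde u(x,0)=0$ and
$$\tilde u(x,y)=\iint u\big(x+\alpha|y|,\ y+z|y|\big)\,p(\alpha)\tilde p(z)\,d\alpha\,dz .$$
Change variables so that $(x,y)$ appears only in the densities and the Jacobian. Since $|u(x',y')|\le\|y'\|$, the function $\tilde u$ is smooth on $\{x\ge0,\ y\ne0\}$ and satisfies the bounds in (c), with $C$ depending on $\delta$.

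The variable $y$ enters both arguments of $u$. The second argument contributes at most $1+\delta$ to the Lipschitz constant in $y$. For the first, we use
$$\partial_r\int u(x+\alpha r,y')p(\alpha)\,d\alpha=-\frac1r\int u(x+\alpha r,y')\,(\alpha p(\alpha))'\,d\alpha .$$
This is $O(\delta)$ at $r=|y|$, $y'=y+z|y|$. Hence $\tilde u$ is $L$-Lipschitz in $y$ for $\|\cdot\|$, with $1\le L=1+O(\delta)$.

For each fixed $y'\ne0$ we have $\partial_x^2u(\cdot,y')\le2(\lambda'x-b\cdot y')/y'^\top\Gamma y'$ in distributions. Averaging, and using $y^\top\Gamma y/y'^\top\Gamma y'=1+O(\delta)$, we obtain
$$\mathcal A\tilde u\le\lambda'x+O(\delta)(x+\|y\|).$$

Define
$$w_1=(1-\delta)\big((1-\eta)\tilde u/L+\eta u_0+\|y\|\big),\qquad w_2=(1-\delta)\big(u_0+\|y\|+4\lambda_0x\big).$$
Both are nonnegative, and (a), (b), (c) follow from the properties of $\tilde u$ and $u_0$. By (2.2),
$$\mathcal Aw_1\le(\lambda'+\eta\lambda_0)x-\eta\|y\|+O(\delta)(x+\|y\|).$$
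Where $w_2\le w_1$ we have $4\lambda_0x\le2\|y\|$, and then $\mathcal Aw_2\le-\frac12(1-\delta)\|y\|+\delta\bar b\|y\|$. So (d) holds once $\delta$ is small. $\square$

*Proof of Proposition 2.2.* The lemma gives $0\le w\le\min(Cx,2\|y\|)$. Put $y=\sqrt\varepsilon\,\pi$, $C_0=4C$ and
$$H(v,\pi)=v+\sqrt\varepsilon\,w(|v|,y).$$
For small $\varepsilon$, $H$ is increasing in $v$ and has the stated bounds. Let $a_t$ and $c_t$ be the two weights in $F$. Then $c_t\ge(1+C_0\sqrt\varepsilon)a_t$ on $[0,T]$.

*Step 1: trades.* A trade from $y$ to $y'$ lowers $V$ by at least $\sqrt\varepsilon D$, where $D=\|y'-y\|+\|y'\|-\|y\|\ge0$. By (b) and (c), the change in $H$ is at most
$$-\sqrt\varepsilon D+\sqrt\varepsilon\big((1-\delta)D+C\sqrt\varepsilon D\big).$$
This is nonpositive when $C\sqrt\varepsilon\le\delta$. Thus $F$ has no upward jump.

*Step 2: an interval without trades.* If $y=0$, then $V$ is constant and $F$ is nonincreasing. Otherwise $y$ stays nonzero in a fixed closed orthant, and
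$$dV=\varepsilon^{-1/2}\,\tilde y\cdot(b\,dt+\sigma dW),\qquad dy_i=y_i\,(b\,dt+\sigma dW)_i,\qquad \tilde y_i=y_i-\varepsilon|y_i| .$$
In particular $\{t:V_t=0\}$ has Lebesgue measure zero. Write
$$F=a_t\big(V^++\sqrt\varepsilon\,w(V^+,y)\big)+c_t\big(-V^-+\sqrt\varepsilon\,w(V^-,y)\big).$$
Apply Tanaka's formula to $V^\pm$ and Itô's formula to $P_j=w_j(V^\pm,y)$. Tanaka's formula also gives
$$d\min(P_1,P_2)\le\mathbf 1_{P_1<P_2}\,dP_1+\mathbf 1_{P_1\ge P_2}\,dP_2 .$$
Where $V^\pm=0$ the index $2$ is selected, and the $y$-derivatives of $w_2$ vanish there by (a).

The local time $L^0$ of $V$ at zero contributes at most
$$\tfrac12\big(a_t(1+C\sqrt\varepsilon)-c_t(1-C\sqrt\varepsilon)\big)\,dL^0\le0 .$$
On $\{V>0\}$ the $dt$ term is $a_t\varepsilon^{-1/2}$ times
$$-\lambda|H|+b\cdot y+\tfrac12y^\top\Gamma y\;\partial_x^2w_j(|V|,y)+O(\sqrt\varepsilon)\|y\|,$$
where $j$ is the selected index. On $\{V<0\}$ it is $c_t\varepsilon^{-1/2}$ times an expression of the same form. The remainder collects the first-order terms of $w_j$, its other second-order terms, and the replacement of $\tilde y$ by $y$. Each is bounded using (c).

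Since $|H|\ge|V|-2\sqrt\varepsilon\|y\|$, property (d) bounds the last display by $(-\delta+O(\sqrt\varepsilon))\|y\|$. This is nonpositive for small $\varepsilon$.

*Step 3: general strategies.* Suppose first that the strategy trades only on a finite deterministic grid. By Steps 1 and 2, $F$ is a local supermartingale. By Lemma D.1, $\sup_t|F_t|$ is integrable, so $F$ is a supermartingale.

For a general strategy, the approximation in Lemma D.1 gives the supermartingale inequality at dyadic times. Right-continuity and domination extend it to all times. $\square$

## B Proof of Theorem 3.3

It remains to prove the lower bound. Fix $N>1$. We show that
$$\liminf_{\varepsilon\to0}\frac{\log M(N\varepsilon)}{\sqrt\varepsilon}\ge\Lambda N-2\lambda_0,\quad\text{and likewise for }1/m(N\varepsilon).\tag{B.1}$$
This suffices. Both $M$ and $1/m$ are nondecreasing in $T$. They are also supermultiplicative, as one sees by following one strategy with an independent one scaled by the current shortfall or wealth. Thus $\log M(T)\ge\lfloor T/(N\varepsilon)\rfloor\log M(N\varepsilon)$, and similarly for $1/m$. Let $\varepsilon\to0$ and then $N\to\infty$.

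*Step 1: the value function.* Consider an investor who starts with amounts $\pi$ in the risky assets and cash $x-\sum_i\pi_i$. For a horizon $t\le N\varepsilon$, let $f(t,x,\pi)$ be the supremum of $\mathbb E\psi_{1,2}(V_t)$.

The function $f$ is concave and positively homogeneous in $(x,\pi)$. It is nondecreasing in $t$ and $x$, and $2$-Lipschitz in $x$. An initial trade gives
$$f(t,x,\pi')\le f(t,x+\varepsilon\|\pi'-\pi\|,\pi).\tag{B.2}$$
For small $\varepsilon$ we have $\Theta\le2$ at these horizons. So Theorem 2.3 gives
$$f(t,x,0)=\frac{x^+}{m(t)}-\frac{2x^-}{M(t)},\qquad \frac1{m(t)},\ M(t)=1+O(\sqrt\varepsilon).\tag{B.3}$$
In particular $f$ is finite and Lipschitz in $(x,\pi)$, uniformly in $t$. Also $f(0,x,\pi)=\psi_{1,2}(x-\varepsilon\|\pi\|)$.

*Step 2: a differential inequality.* Let $P_s$ and $\mathcal L$ be the semigroup and generator of the state without trading,
$$dx=\pi\cdot(b\,dt+\sigma dW),\qquad d\pi_i=\pi_i(b\,dt+\sigma dW)_i .$$
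Then $P_sf(t,\cdot)\le f(t+s,\cdot)$. To see this, wait for a time $s$ and partition a large compact set of states into finitely many small cells. In each cell, use a strategy that is nearly optimal at one point of the cell, and liquidate outside the compact set. The error is arbitrarily small because $f$ is Lipschitz.

Let $\bar f$ be the average of $f(t,\cdot)$ over $0\le t\le(N-1)\varepsilon$. For $s\le\varepsilon$, monotonicity in $t$ gives
$$\frac{P_s\bar f-\bar f}s\le\frac{f(N\varepsilon,\cdot)-f(0,\cdot)}{(N-1)\varepsilon}.\tag{B.4}$$
The identity $P_s\bar f-\bar f=\int_0^s\mathcal LP_r\bar f\,dr$ holds in distributions, by uniform approximation of $\bar f$ with its mollifications. Also $P_r\bar f\to\bar f$ locally uniformly as $r\to0$. Hence (B.4) remains true in distributions with $\mathcal L\bar f$ on the left.

*Step 3: rescaling.* Fix $\iota\in\{1,-1\}$ and put $c_1=1$, $c_{-1}=2$. For $x>0$ write
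$$g_\varepsilon(x,y):=\frac{\bar f(\iota x,y/\sqrt\varepsilon)}{c_\iota}=\iota\,p_\varepsilon x+\sqrt\varepsilon\,u_\varepsilon(x,y),$$
where the constant $p_\varepsilon$ is chosen so that $u_\varepsilon(x,0)=0$. By (B.2) and (B.3), $p_\varepsilon\to1$ and $g_\varepsilon\to\iota x$ locally uniformly. By concavity, the one-sided $x$-derivatives of $g_\varepsilon$ converge to $\iota$ locally uniformly. Using (B.2) again,
$$|u_\varepsilon(x,y')-u_\varepsilon(x,y)|\le(1+o(1))\|y'-y\|$$
locally uniformly. The functions $u_\varepsilon$ are thus concave and locally bounded. Every sequence $\varepsilon\to0$ has a subsequence along which they converge locally uniformly to some $u\in\mathcal U$.

In the new variables,
$$\sqrt\varepsilon\,\mathcal Lg_\varepsilon=p_\varepsilon\,b\cdot y+\tfrac12y^\top\Gamma y\;\partial_x^2u_\varepsilon+\sqrt\varepsilon\,\mathcal D_1u_\varepsilon+\varepsilon\,\mathcal D_2u_\varepsilon,$$
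where $\mathcal D_1,\mathcal D_2$ are fixed differential operators with polynomial coefficients. The right-hand side converges to $\mathcal Au$ in distributions.

Put $J_\varepsilon=(1/m(N\varepsilon)-1)/\sqrt\varepsilon$ if $\iota=1$, and $J_\varepsilon=(1-1/M(N\varepsilon))/\sqrt\varepsilon$ if $\iota=-1$. These numbers are bounded. Choose the sequence so that $J_\varepsilon\to J:=\liminf J_\varepsilon$. By (B.2) and (B.3), the right-hand side of (B.4), multiplied by $\sqrt\varepsilon/c_\iota$, is locally at most
$$\frac{J_\varepsilon x+(2+o(1))\|y\|}{N-1}.$$
Therefore $\mathcal Au\le(Jx+2\|y\|)/(N-1)$.

*Step 4: conclusion.* The function $v=((N-1)u+2u_0)/(N+1)$ lies in $\mathcal U$. By (2.2),
$$\mathcal Av\le\frac{J+2\lambda_0}{N+1}\,x .$$
The definition of $\Lambda$ gives $J\ge\Lambda(N+1)-2\lambda_0$. This implies (B.1). $\square$

## C Proof of Theorem 3.6

*Step 1: the candidate function.* Let $I$ be the closed interval between $1$ and $R$. On $I$ we have $h''\le0$, $h'>0$ and $\gamma h\ge0$. The function $\zeta(z)=z-h(z)/h'(z)$ has derivative $hh''/h'^2$. It therefore decreases strictly as $z$ moves from $1$ to $R$. By (3.1), $\gamma h(R)=bRh'(R)$. So $\zeta$ goes from $1$ to $R(1-b/\gamma)=1/k>0$, and $k>1$.

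In the plane of cash and stock positions $(X,\pi)$, put $V=X+\pi-\varepsilon|\pi|$ and consider the region $\{\gamma V\ge0\}$. On the wedge where $X<0$ and $z:=-(1-\varepsilon)\pi/X\in I$, set
$$U=-X\,h(z)/q .$$
There $U_X=h'\zeta/q$ and $U_\pi=(1-\varepsilon)h'/q$. At $z=R$ these equal $1$ and $1+\varepsilon$, and all second derivatives vanish. On the rest of the region set $U=X+(1+\varepsilon)\pi$.

Then $U$ is $C^2$ on $\{\gamma V>0\}$, with $U_X>0$ and $U_\pi/U_X\in[1-\varepsilon,1+\varepsilon]$. So no trade increases $U$. In particular $U\ge V$, with equality when $\pi=0$. Moreover
$$b\pi U_\pi+\tfrac12\sigma^2\pi^2U_{\pi\pi}\le\gamma U,$$
with equality on the wedge. Indeed, the rest of the region is the convex cone spanned by the ray $z=R$ and the ray $\{\pi<0,V=0\}$. On it the inequality is linear, and it holds on both rays.

By Itô's formula and Lemma D.1, $e^{-\gamma t}U(X_t,\pi_t)$ is a supermartingale as long as $\gamma V$ stays bounded below by a positive constant.

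*Step 2: upper bounds.* Let $\gamma<0$ and $x=-1$, and stop when $V$ first reaches $-\delta$. We obtain $-1\ge-e^{|\gamma|T}(\delta+\mathbb EV_T^-)$. Letting $\delta\to0$ gives $M\le e^{|\gamma|T}$.

Let $\gamma>0$, $x=1$ and $V_T\ge0$. We claim that $V_t\ge0$ for all $t$. For small $\delta$, with positive conditional probability the price stays within $\delta S_t$ of $S_t$ on $[t,T]$. On that event the constant price $S_t(1-(\varepsilon-2\delta)\operatorname{sgn}\beta_t)$ remains between bid and ask, so $V_T\le V_t+2\delta|\pi_t|$. The claim follows. Now add $\delta$ to the initial cash and apply Step 1. This gives $\mathbb EV_T+\delta\le(1+\delta)e^{\gamma T}$, so $1/m\le e^{\gamma T}$.

*Step 3: the strategy.* Before liquidation, (3.2) is nondecreasing and buys only when $S=S^*$. Its turnover has all moments. Integrating the purchases gives
$$X_t=-\Big|\frac\gamma b-1\Big|\Big(\frac{S_t^*}{S_0}\Big)^{\gamma/b},\qquad z_t=\frac{RS_t}{S^*_t}.$$
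The state thus stays in the wedge. Purchases occur at $z=R$ and leave $U$ unchanged, and early liquidation occurs at $z=1$, where $U=V=0$. So $e^{-\gamma t}U$ is a martingale up to the final sale, and $\gamma V_T\ge0$. On the wedge, $V=-X(z-1)\ge qU$ by concavity of $h$. Hence $\mathbb EV_T\ge qe^{\gamma T}\operatorname{sgn}\gamma$, which gives both lower bounds.

*Step 4: small costs.* Differentiating (3.1) gives $h'''(R)\ne0$, so $R$ and $k$ are continuous in $\gamma$.

As $|\gamma|\to\infty$ we have $R\to1$. For $\gamma>0$ this follows from $k>1$. For $\gamma<0$ it holds because the zeros of $h$ are $O(|\gamma|^{-1/2})$ apart in $\log z$. On $I$, equation (3.1) gives $|h''|\le2bh'/(\sigma^2z)$, so $h'=1+O(|R-1|)$. Then $\gamma h(R)=bRh'(R)$ yields $R-1\sim b/\gamma$.

Thus $k$ and $q$ are $1+O(1/|\gamma|)$, and every small $\varepsilon$ is reached with each sign. Letting $T\to\infty$ and comparing with Theorem 3.3 gives $|\gamma|\sim\Lambda/\sqrt\varepsilon$. $\square$

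## D Auxiliary Lemmas

**Lemma D.1.** *Every strategy satisfies $\mathbb E\sup_t(\|\pi_t\|+|V_t|)\le|x|+C\,\mathbb EA_T$, where $C$ depends only on $T$ and $\mathcal K$. Postpone each trade to the first point of the grid $\{jT2^{-l}\}$ at or after it. The result is a strategy, and at each dyadic time its pair $(V_t,\pi_t)$ converges in $L^1$ to the original one as $l\to\infty$.*

*Proof.* We have $|X_t|\le|x|+2A_T$ and $\sup_t\|\pi_t\|\le\int Y_u\,dA_u$, where $Y_u=\max_i\sup_{u\le t\le T}S^i_t/S^i_u$. The coefficients are bounded, so the optional projection of $Y$ is bounded. This gives the estimate.

Postponing does not change the holdings at grid times. There it changes the cash and the turnover by at most $2\int\max_i|S^i_{\lceil u\rceil}/S^i_u-1|\,dA_u$, where $\lceil u\rceil$ is the postponed date. The optional projection of the integrand is $O(2^{-l/2})$. $\square$

**Lemma D.2.** *For $\varepsilon\le\varepsilon_0$, both extrema in (1.3) are attained.*

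*Proof.* For either problem, choose an optimizing sequence with $\mathbb EG^-\le1$. At cost $\varepsilon/2$, the same strategy has gain $G+\varepsilon A_T/2$. Theorem 2.3(i) provides a kernel for that cost with values in some $[a',c']\subset(0,\infty)$. Hence $a'\varepsilon\,\mathbb EA_T/2\le c'$, and the expected turnovers are bounded.

We use Kabanov's version of the Komlós theorem [15]. It states that a sequence of adapted, right-continuous, nondecreasing processes with terminal values bounded in $L^1$ has forward convex combinations that converge a.s., weakly as measures on $[0,T]$, to such a process. Apply it to $\int S^id\beta^{\uparrow,i}$ and $\int S^id\beta^{\downarrow,i}$. Testing against the continuous functions $1/S^i$ and $1$ shows that the limit defines a strategy and that the gains converge a.s. to its gain.

For the second problem, Fatou's lemma shows that this limit is optimal. Its minimum with $1$ is the required $G^\bullet$.

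For the first problem we need uniform integrability. The argument is that of Gundy's reverse maximal inequality [11]. Take $x=1$, $a=1$ and $c=\Theta$ in Proposition 2.2. Since $F_T=V_T\ge0$, the process $F$ is nonnegative. By Lemma D.1, $\mathbb E\sup F\le C'$ along the sequence.

For $r>r_0:=F_{0-}$, let $\rho_r=\inf\{t:F_t\ge r\}$ and $p(r)=r\,\mathbb P(\rho_r\le T)$. As $F$ has no upward jump, $F_{\rho_r}=r$ on $\{\rho_r\le T\}$. By optional stopping, $p$ is nonincreasing and $\mathbb E[V_T\mathbf 1_{V_T\ge r}]\le p(r)$. Finally
$$p(r)\log\frac r{r_0}\le\int_{r_0}^r\mathbb P(\rho_s\le T)\,ds\le C'.$$
The terminal wealths are therefore uniformly integrable, and the limit is optimal. $\square$
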